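\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Vin}{V_{\mathrm{in}}}
\newcommand{\Oin}{O_{\mathrm{in}}}
\newcommand{\st}{\ \text{ subj.\ to }\ }

\title{Holes in the Optimal Value Set and the Duality Gap\\ in Interval Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval linear program may have a duality gap, that is, a realization in which both the primal and the dual are infeasible. Its optimal value set may have a hole, that is, it may miss a number lying between two finite optimal values. We ask whether a hole is evidence of a duality gap.

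For programs with inequality constraints and nonnegative variables the answer is yes, for every interval matrix and almost every choice of the right-hand side and cost intervals. Moreover, there is at most one hole, and every real number outside it is attained. The optimal solution set is connected, or else a duality gap occurs and all components of this set are unbounded.

These facts follow from two theorems valid for programs of any form. The theorems also bound the number of holes in the presence of equations and free variables. The bounds are exact under strongly zero duality gap, and exact up to one in general for the three standard forms.
\end{abstract}

\section{Introduction}

An interval linear program is a family of linear programs whose coefficients range independently over intervals. Its optimal values are usually summarized by the best and the worst one. It is much less clear which of the values in between occur, since the optimal value is a discontinuous function of the constraint matrix.

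Novotn\'a, Hlad\'ik and Masa\v{r}\'ik~\cite{NHM} introduced strongly zero duality gap, which means that every realization has a feasible primal or a feasible dual. One of their sufficient conditions for this property is that the optimal value sets are connected and satisfy two further assumptions. We study the opposite direction. Does strongly zero duality gap force the finite optimal values to be connected? And if a duality gap is present, how disconnected can they be?

\subsection{Problem formulation}

Let $\A=[\underline A,\overline A]$ be an $m\times n$ interval matrix and let $\bb$, $\cc$ be interval vectors. An entry of $\A$ is \emph{nondegenerate} if $\underline A_{ij}<\overline A_{ij}$. Let $K\subseteq\R^n$ and $L\subseteq\R^m$ be products of copies of $\R$, $[0,\infty)$ and $(-\infty,0]$. Write $K^*=\{s: s^\top x\ge0\ \forall x\in K\}$ for the dual cone. An \emph{interval linear program} (ILP) is the family of primal--dual pairs
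\begin{align*}
&\min c^\top x\st Ax-b\in L^*,\ x\in K,\\
&\max b^\top y\st c-A^\top y\in K^*,\ y\in L,
\end{align*}
indexed by the \emph{scenarios} $(A,b,c)\in\A\times\bb\times\cc$. Table~\ref{tab:types} lists the three types used in~\cite{NHM}. The dual is itself a primal program, with data $(-A^\top,-c,-b)$ and with $K$, $L$ exchanged. Hence every statement below has a dual version.

\begin{table}[ht]
\centering
\begin{tabular}{clcc}
\toprule
Type & Primal constraints & $K$ & $L$\\
\midrule
(A) & $Ax=b,\ x\ge0$ & $\R^n_+$ & $\R^m$\\
(B) & $Ax\le b$ & $\R^n$ & $\R^m_-$\\
(C) & $Ax\le b,\ x\ge0$ & $\R^n_+$ & $\R^m_-$\\
\bottomrule
\end{tabular}
\caption{The standard types.}\label{tab:types}
\end{table}

Let $V\subseteq\R$ be the set of finite optimal values of all scenarios, and let $O\subseteq\R^n$ be the set of their optimal solutions. A \emph{hole} of a subset of $\R$ is a bounded component of its complement. We leave out the values $\pm\infty$, which can be isolated for trivial reasons.

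Except in Proposition~\ref{prop:tame}, we assume that $\bb$ and $\cc$ have nonempty interiors $B\subseteq\R^m$ and $C\subseteq\R^n$. Nothing is assumed about $\A$.

\begin{definition}
A scenario is \emph{inner} if $b\in B$ and $c\in C$. A matrix $A\in\A$ is a \emph{gap matrix} if both programs are infeasible in every inner scenario with this matrix.
\end{definition}

If the duality gap (DG) is strongly zero, then there is no gap matrix.

\subsection{Notation, preliminaries and state of the art}

Norms are Euclidean for vectors and Frobenius for matrices. The primal optimal value is $f(A,b,c)$. An \emph{optimal pair} consists of a primal and a dual optimal solution, and it satisfies $c^\top x=y^\top Ax=b^\top y$. We write $\Vin$ and $\Oin$ for the sets defined like $V$ and $O$ from inner scenarios only. By $X$ and $Y$ we denote the sets of points that are primal, respectively dual, feasible in some inner scenario. The empty set counts as connected and as an interval. All these sets are semialgebraic, so they have finitely many components~\cite{BCR}.

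Connectedness of the optimal value set has been obtained from conditions that make $f$ continuous; see Beeck~\cite{Beeck} and Mostafaee, Hlad\'ik and \v{C}ern\'y~\cite{MHC}. Garajov\'a and Hlad\'ik~\cite{GH} give sufficient conditions for connectedness of $O$. The case of a fixed matrix belongs to classical parametric programming. In our setting the matrix varies, scenarios may be infeasible or unbounded, and $f$ may jump between finite values.

The model for our second theorem is a result of Jansson~\cite{Jansson}: a nonempty solution set of a square interval system of equations is either compact and connected, or all its components are unbounded. We are not aware of an earlier counterpart for optimal solutions or optimal values.

We use the Mayer--Vietoris sequence of a cover by two open sets~\cite[Section~2.2]{Hatcher} and the following theorem.

\begin{proposition}[Browder~\cite{Browder}; see also~\cite{Solan}]\label{prop:browder}
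Let $N\subseteq\R^m$ be a compact cube and let $F\colon[0,1]\times N\to N$ be continuous. Then $\{(t,z):F(t,z)=z\}$ has a connected subset that meets both $\{0\}\times N$ and $\{1\}\times N$.
\end{proposition}

\subsection{Our results}

We attach to an ILP a bipartite multigraph. Its vertices are the components of $X$ and of $Y$, and each of its edges carries a connected set of optimal solutions and an interval of optimal values. If DG is strongly zero, the graph is a tree (Thm.~\ref{thm:tree}). With no assumption on DG, an edge with bounded optimal values has no parallel edge (Thm.~\ref{thm:bounded}).

Together these theorems restrict the shape of $\Vin$ and $\Oin$ (Thm.~\ref{thm:shape}). The conclusions pass to $V$ and $O$ for every $\A$ and almost all $\bb$, $\cc$ (Prop.~\ref{prop:tame}). For type~(C), the set $V$ is then an interval or a union of two opposite rays, and a hole implies the existence of a gap matrix (Cor.~\ref{cor:C}). Table~\ref{tab:results} gives the bounds for all three types.

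\begin{table}[ht]
\centering
\begin{tabular}{cll}
\toprule
Type & Strongly zero DG & In general\\
\midrule
(A) & $2^m$, attained (Ex.~\ref{ex:many}) & $2^m+1$\\
(B) & $2^n$, attained (Ex.~\ref{ex:many}) & $2^n+1$\\
(C) & $1$ & $2$, attained (Ex.~\ref{ex:hole})\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the number of components of $V$, for every $\A$ and almost all $\bb$, $\cc$ (Cor.~\ref{cor:C} and~\ref{cor:AB}).}\label{tab:results}
\end{table}

\section{Connectedness without a Duality Gap}

For a matrix $A$, define the polyhedral cones
\[
P_A=AK-L^*,\qquad D_A=A^\top L+K^*.
\]
The primal is feasible if and only if $b\in P_A$, and the dual is feasible if and only if $c\in D_A$. Put
\[
\cP=\{A\in\A: B\cap P_A\ne\emptyset\},\qquad
\cD=\{A\in\A: C\cap D_A\ne\emptyset\},\qquad
\cS=\cP\cap\cD.
\]
Thus $\cS$ consists of the matrices of the inner scenarios with finite optimum. The gap matrices are those outside $\cP\cup\cD$.

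\subsection{The optimality graph}

A change of the matrix can be absorbed by $b$ and $c$.

\begin{lemma}\label{lem:shift}
Replace $(A,b,c)$ by $(A+\Delta,\ b+\Delta x,\ c+\Delta^\top y)$. If $x$ was primal feasible or $y$ was dual feasible, it remains so. If $(x,y)$ was an optimal pair, it remains so, and the optimal value changes by $y^\top\Delta x$.
\end{lemma}

\begin{proof}
The slack vectors $Ax-b$ and $c-A^\top y$ do not change, so feasibility and complementary slackness are preserved. The new optimal value is $y^\top(A+\Delta)x$.
\end{proof}

It follows that $\cP$, $\cD$ and $\cS$ are open in the convex set $\A$. Their components are therefore open in $\A$ and path connected.

The next lemma combines a standard selection argument with the orthant convexity of Oettli and Prager~\cite{OP} and Gerlach~\cite{Gerlach}.

\begin{lemma}\label{lem:select}
\begin{itemize}
\item[(i)] There are continuous maps $\xi\colon\cP\to X$ and $\beta\colon\cP\to B$ with $A\xi(A)-\beta(A)\in L^*$. The map $\xi$ is a homotopy equivalence.
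\item[(ii)] Every point that is feasible in an inner scenario with matrix $A$ lies in the same component of $X$ as $\xi(A)$.
\item[(iii)] If the primal has $p$ free variables, then $X$ is a union of $2^p$ convex sets.
\end{itemize}
\end{lemma}

\begin{proof}
The set $R=\{(A,x)\in\A\times K: Ax\in B+L^*\}$ is open in $\A\times K$ and has projections $\cP$ and $X$. Its sections for fixed $A$ and for fixed $x$ are convex.

Let $x$ be feasible for $A\in\cP$ and $b\in B$. Then $A'\mapsto(x,\,b+(A'-A)x)$ is a valid choice of $(\xi,\beta)$ near $A$. For each matrix the valid pairs form a convex set, so a partition of unity glues the local choices. In the same way, locally constant choices glue to a continuous map $\alpha\colon X\to\cP$ with $(\alpha(x),x)\in R$.

By convexity of the sections, the segment from $A$ to $\alpha(\xi(A))$ lies in $\cP$, and the segment from $x$ to $\xi(\alpha(x))$ lies in $X$. Hence $\alpha$ is a homotopy inverse of $\xi$, which proves~(i). Convexity of the section at $A$ also gives~(ii).

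For (iii), let $(A,x),(A',x')\in R$ with $x,x'$ in the same closed orthant, and let $\mu\in[0,1]$. The numbers $\mu x_j$ and $(1-\mu)x_j'$ never have opposite signs. Hence
\[
\mu Ax+(1-\mu)A'x'=A''\bigl(\mu x+(1-\mu)x'\bigr),
\]
where each column of $A''$ is a convex combination of the corresponding columns of $A$ and $A'$. So $A''\in\A$, and $X$ meets each of the $2^p$ orthants of $K$ in a convex set.
\end{proof}

For a component $T$ of $\cS$, let $W_T$ be the set of tuples $(A,b,c,x,y)$ such that $A\in T$, the scenario $(A,b,c)$ is inner, and $(x,y)$ is an optimal pair for it. Let $V_T$ and $O_T$ be the images of $W_T$ under $c^\top x$ and under the projection to $x$. Then $\Vin=\bigcup_TV_T$ and $\Oin=\bigcup_TO_T$.

\begin{lemma}\label{lem:conn}
The set $W_T$ is connected. Hence $V_T$ is an interval and $O_T$ is connected.
\end{lemma}

\begin{proof}
Fix $A\in T$ and let $W_A$ be the part of $W_T$ with this matrix. Projection to $(b,c)$ maps $W_A$ onto the convex set $G=(B\cap P_A)\times(C\cap D_A)$, with convex fibres. By complementary slackness, $W_A$ is a finite union of convex pieces, each being the part of a polyhedron that lies over $B\times C$. The projection of each piece is closed in $G$.

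Split $W_A$ into two disjoint relatively open parts. Every piece and every fibre lies in one part. So the two parts project to disjoint closed subsets of $G$ that cover $G$, and one of them is empty. Thus $W_A$ is connected.

Now split $W_T$ into two disjoint relatively open parts. Their projections to $T$ are disjoint, since each $W_A$ is connected. They are open by Lemma~\ref{lem:shift}, and they cover $T$. Hence one of the parts is empty.
\end{proof}

\begin{definition}
The \emph{optimality graph} has a vertex for each component of $X$ and a vertex for each component of $Y$. Each component $T$ of $\cS$ is an edge. It joins the component of $X$ and the component of $Y$ that contain the points $x$ and $y$ of the tuples in $W_T$.
\end{definition}

By Lemma~\ref{lem:select}(i),(ii), we may identify the vertices with the components of $\cP$ and of $\cD$. The edge $T$ then joins the two components that contain it.

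\subsection{Strongly zero duality gap}

\begin{theorem}\label{thm:tree}
Let $X$ and $Y$ be nonempty. If there is no gap matrix, and in particular if DG is strongly zero, then the optimality graph is a tree. Moreover, the reduced homology groups satisfy $\widetilde H_k(\cS)\cong\widetilde H_k(X)\oplus\widetilde H_k(Y)$ for all $k\ge0$.
\end{theorem}

\begin{proof}
The open sets $\cP$ and $\cD$ cover the convex set $\A$. With real coefficients, the Mayer--Vietoris sequence ends with
\[
0\longrightarrow H_0(\cS)\longrightarrow H_0(\cP)\oplus H_0(\cD)\longrightarrow\R\longrightarrow0 .
\]
The map out of $H_0(\cS)$ is the signed incidence matrix of the optimality graph. It is injective, so the graph has no cycles and no parallel edges. Its cokernel has dimension one, so the graph is connected.

In particular $\cS\neq\emptyset$. The reduced sequence gives $\widetilde H_k(\cS)\cong\widetilde H_k(\cP)\oplus\widetilde H_k(\cD)$, and Lemma~\ref{lem:select}(i) completes the proof.
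\end{proof}

\section{Connectedness in the Presence of a Duality Gap}

When gap matrices exist, the optimality graph can have parallel edges; see Example~\ref{ex:hole}. We show that each of them must carry unbounded optimal values.

\subsection{Edges with bounded optimal values}

In the next two lemmas, $T$ is an edge for which $V_T$ has finite length $\omega$. We fix $A\in T$, $b\in B\cap P_A$ and $c\in C\cap D_A$.

\begin{lemma}\label{lem:small}
If the closed ball of radius $\delta>0$ about $c$ lies in $C$, then $(A,b,c)$ has a primal feasible point of norm at most $\omega/\delta$. If the closed ball of radius $\delta$ about $b$ lies in $B$, then it has a dual feasible point of norm at most $\omega/\delta$.
\end{lemma}

\begin{proof}
Let $x^0$ be the feasible point of least norm. We may assume $x^0\ne0$. Put $d=\delta x^0/\|x^0\|$. Every feasible $x$ satisfies $d^\top x\ge\delta\|x^0\|$, so
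\[
f(A,b,c+d)\ge f(A,b,c)+\delta\|x^0\|.
\]
Both optimal values are finite and belong to $V_T$. Hence $\delta\|x^0\|\le\omega$. The second claim is the dual version.
\end{proof}

\begin{lemma}\label{lem:rays}
Suppose that
\begin{align}
&u\in K,\quad Au\in L^*,\quad c^\top u=0,\label{eq:u}\\
&z\in L,\quad -A^\top z\in K^*,\quad b^\top z=0.\label{eq:z}
\end{align}
Then $z_iu_j=0$ for every nondegenerate entry $(i,j)$ of $\A$.
\end{lemma}

\begin{proof}
If $(x,y)$ is an optimal pair, then so is $(x+su,\,y+sz)$ for all $s\ge0$. Put $\Delta=\sigma s^{-3/2}e_ie_j^\top$, where $\sigma=\pm1$ is chosen so that $A+\Delta\in\A$ for large $s$. Apply Lemma~\ref{lem:shift} to this pair and this $\Delta$.

The changes of $A$, $b$ and $c$ tend to zero as $s\to\infty$. So for large $s$ the new scenario is inner and its matrix lies in $T$. Its optimal value
\[
f(A,b,c)+\sigma s^{-3/2}(y_i+sz_i)(x_j+su_j)
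\]
belongs to $V_T$. This expression stays bounded only if $z_iu_j=0$.
\end{proof}

\subsection{Uniqueness of a bounded edge}

\begin{theorem}\label{thm:bounded}
If $V_T$ is bounded, then no other edge of the optimality graph has the same ends as $T$.
\end{theorem}

Two parallel edges are joined by a path in $\cD$ and by another path in $\cP$. We follow the first path and use the second to correct the rows that obstruct primal feasibility. Lemma~\ref{lem:rays} will show that the correction does not harm dual feasibility.

\begin{proof}
Let $T'$ have the same ends as $T$, and take $A_0\in T$ and $A_1\in T'$. We prove that $A_1\in T$.

Choose a path $A_t$ in $\cD$ and a path $A'_t$ in $\cP$, $t\in[0,1]$, both from $A_0$ to $A_1$. By Lemma~\ref{lem:select}(i) and its dual version, there are $x_t\in K$, $b_t\in B$, $y_t\in L$ and $c_t\in C$, continuous in $t$, such that
\begin{equation}\label{eq:paths}
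A'_tx_t-b_t\in L^*,\qquad c_t-A_t^\top y_t\in K^*.
\end{equation}
Choose $\delta>0$ so that the closed balls of radius $2\delta$ about all $b_t$ and $c_t$ lie in $B$ and $C$, respectively. Let $\omega$ be the length of $V_T$. Choose $r$ and $M>0$ so that
\[
r>\omega/\delta,\qquad r\ge\|x_t\|,\qquad \|A'_t-A_t\|^2\le4M\delta^2\qquad\text{for all }t.
\]

\emph{Step 1: a connected family of corrections.}
For $z\in\R^m$, let $A(t,z)$ be the point of $\A$ nearest to $A_t+Mzx_t^\top$. It is computed entry by entry. Therefore
\begin{equation}\label{eq:support}
A(t,z)_{ij}\ne(A_t)_{ij}\quad\Longrightarrow\quad z_i\ne0\ \text{ and $(i,j)$ is nondegenerate}.
\end{equation}
For a matrix $A$, put
\[
Q(A)=\{Ax-\ell: x\in K,\ \|x\|\le r,\ \ell\in L^*\}\subseteq P_A .
\]
This set is closed and convex, and it contains $0$. The Hausdorff distance between $Q(A)$ and $Q(A')$ is at most $r\|A-A'\|$. Hence the unique point $\pi(A,b)$ of $Q(A)$ nearest to $b$ is continuous in $(A,b)$. The map
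\[
F(t,z)=b_t-\pi\bigl(A(t,z),b_t\bigr)
\]
is thus continuous, and $\|F(t,z)\|\le\|b_t\|$. Proposition~\ref{prop:browder}, applied to a large cube centred at $0$, gives a connected set $\Sigma$ of solutions of $F(t,z)=z$ that meets both $t=0$ and $t=1$.

For $(t,z)\in\Sigma$ we abbreviate $A=A(t,z)$ and $\hat b=b_t-z=\pi(A,b_t)$. Then
\begin{equation}\label{eq:normal}
z^\top(q-\hat b)\le0\qquad\text{for all }q\in Q(A).
\end{equation}

\emph{Step 2: the corrected matrices lie in $\cP$.}
By \eqref{eq:paths}, the point $q=Ax_t-(A'_tx_t-b_t)$ lies in $Q(A)$. Substituting it into \eqref{eq:normal} gives $\|z\|^2\le z^\top(A'_t-A)x_t$. Since $A$ is a nearest point of $\A$ and $A'_t\in\A$, we also have
\[
\langle A_t+Mzx_t^\top-A,\ A'_t-A\rangle\le0 .
\]
Combining the two inequalities yields
\[
M\|z\|^2\le\langle A-A_t,\ A'_t-A\rangle\le\tfrac14\|A'_t-A_t\|^2 .
\]
Thus $\|z\|\le\delta$ on $\Sigma$. So $\hat b\in B\cap P_A$, the closed $\delta$-ball about $\hat b$ lies in $B$, and $A\in\cP$. The same inequality forces $z=0$ when $t\in\{0,1\}$. Hence $\Sigma$ contains $(0,0)$ and $(1,0)$, with matrices $A_0$ and $A_1$.

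Let $\Sigma'$ be the set of $(t,z)\in\Sigma$ for which $A\in T$ and $c_t\in D_A$. It contains $(0,0)$. It remains to show that $\Sigma'$ is closed and open in $\Sigma$, for then $(1,0)\in\Sigma'$ and $A_1\in T$.

\emph{Step 3: $\Sigma'$ is closed.}
At a point of $\Sigma'$, Lemma~\ref{lem:small} applied to $(A,\hat b,c_t)$ gives $y\in L$ with $c_t-A^\top y\in K^*$ and $\|y\|\le\omega/\delta$. By compactness, such a $y$ exists also at every limit point of $\Sigma'$ in $\Sigma$. At such a point $c_t\in D_A$, so $A\in\cD$, and $A\in\cS$ by Step~2. The component $T$ is closed in $\cS$, so $A\in T$.

\emph{Step 4: $\Sigma'$ is open.}
Let $(t,z)\in\Sigma$ be sufficiently close to a given point of $\Sigma'$. Then $A\in T$, because $T$ is open. Also $c_t$ is within distance $\delta$ of $D_A$, by Lemma~\ref{lem:shift} applied to a dual feasible solution at the given point.

Let $\hat c$ be the point of $D_A$ nearest to $c_t$, and put $u=\hat c-c_t$. The closed $\delta$-ball about $\hat c$ lies in $C$. We must show that $u=0$.

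Since $D_A$ is a convex cone, $u^\top d\ge0$ for all $d\in D_A$, and $u^\top\hat c=0$. This is \eqref{eq:u} for the scenario $(A,\hat b,\hat c)$. It also gives $c_t^\top u=-\|u\|^2$.

By Lemma~\ref{lem:small} for the same scenario, $\hat b=Ax-\ell$ with $x\in K$, $\ell\in L^*$ and $\|x\|<r$. So for every $q\in P_A$ the point $\hat b+\varepsilon(q-\hat b)$ lies in $Q(A)$ for small $\varepsilon>0$. Therefore \eqref{eq:normal} holds on the whole cone $P_A$. This means that $z^\top\hat b=0$ and $z^\top q\le0$ for all $q\in P_A$, which is \eqref{eq:z}.

Lemma~\ref{lem:rays} and \eqref{eq:support} now give $(A-A_t)u=0$. Thus $A_tu=Au\in L^*$, and by \eqref{eq:paths},
\[
-\|u\|^2=c_t^\top u=(c_t-A_t^\top y_t)^\top u+y_t^\top A_tu\ge0 .
\]
Hence $u=0$ and $(t,z)\in\Sigma'$.
\end{proof}

The proof of Theorem~\ref{thm:tree} works for any convex set of matrices. Theorem~\ref{thm:bounded} uses the independence of the entries, and it fails without it.

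\begin{example}
For parameters $(s,t)\in[-1,1]^2$, minimize $x_1+x_2-x_3+4x_4$ subject to
\[
(s+t)x_1+(s-t)x_2\le-1,\quad x_1+x_2\le4,\quad sx_3-x_4\le1,\quad x\ge0,
\]
with the costs and right-hand sides replaced by short intervals around these values. Then $\cP=\{s<|t|-\theta_1\}$ and $\cD=\{s>\theta_2\}$, with $\theta_1,\theta_2$ close to $1/4$. Both sets are connected, but their intersection has two components. Every finite optimum is attained with $x_4=0$, so the optimal values are bounded on both components.
\end{example}

\section{The Shape of the Optimal Value Set}

\subsection{Inner scenarios}

\begin{theorem}\label{thm:shape}
Let $X_0$ and $Y_0$ be components of $X$ and $Y$. Let $V_0$ and $O_0$ be the sets of optimal values and optimal solutions of the inner scenarios that have an optimal pair in $X_0\times Y_0$. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $V_0$ is an interval and $O_0$ is connected;
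\item[(ii)] there is a gap matrix, and all components of $V_0$ and of $O_0$ are unbounded.
\end{itemize}
In particular, $V_0$ is an interval or a union of two opposite rays.
\end{theorem}

\begin{proof}
The sets $V_0$ and $O_0$ are the unions of $V_T$ and of $O_T$ over the edges $T$ joining $X_0$ and $Y_0$. If there is at most one such edge, then (i) holds by Lemma~\ref{lem:conn}.

Otherwise a gap matrix exists by Theorem~\ref{thm:tree}, and each of these $V_T$ is unbounded by Theorem~\ref{thm:bounded}. Since $\cc$ is bounded, each $O_T$ is unbounded too. Every component of $V_0$ or $O_0$ contains one of these connected sets, which gives (ii).
\end{proof}

\begin{corollary}\label{cor:count}
Let $X$ and $Y$ have $\kappa\ge1$ and $\lambda\ge1$ components. Then $\Vin$ has at most $\kappa\lambda+1$ components. If DG is strongly zero, then $\Vin$ and $\Oin$ have at most $\kappa+\lambda-1$ components.
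\end{corollary}

\begin{proof}
Each of the $\kappa\lambda$ pairs contributes an interval or two opposite rays, and rays in the same direction merge. For the second claim, a tree on $\kappa+\lambda$ vertices has $\kappa+\lambda-1$ edges.
\end{proof}

Two rays do occur, already for type (C) with two nondegenerate matrix entries.

\begin{example}\label{ex:hole}
Let $a_1,a_2\in[0,2]$, $\beta_1,\gamma_2\in[3,4]$ and $\beta_2,\gamma_1\in[1,2]$. Consider
\[
\min\ \gamma_1x_1-\gamma_2x_2\st a_1x_1-x_2\le-\beta_1,\quad -x_1+a_2x_2\le\beta_2,\quad x\ge0 .
\]
Eliminating $x_2$ shows that the primal is feasible if and only if $a_1a_2<1$ or $a_2\le\beta_2/\beta_1$. Similarly, the dual is feasible if and only if $a_1a_2>1$ or $a_2\ge\gamma_2/\gamma_1$. So a scenario with finite optimum falls into one of two cases.
\begin{itemize}
\item If $a_2\le\beta_2/\beta_1$, then $x=(0,\beta_1)$ is feasible and $f\le-\gamma_2\beta_1\le-9$.
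\item If $a_2\ge\gamma_2/\gamma_1$, then $y=(0,-\gamma_1)$ is dual feasible and $f\ge-\beta_2\gamma_1\ge-4$.
\end{itemize}
Both cases occur in inner scenarios. Take $\beta_1=\gamma_2=3.1$ and $\beta_2=\gamma_1=1.9$, with $(a_1,a_2)=(2,0.6)$ and $(0,2)$, respectively. As $X$ and $Y$ are convex, Theorem~\ref{thm:shape} shows that $\Vin$ consists of two rays. The matrix with $a_1=a_2=1$ is a gap matrix.
\end{example}

With free variables, holes can come from a disconnected feasible set instead.

\begin{example}\label{ex:many}
For small $\varepsilon>0$, minimize $\sum_{j=1}^n[2^j,2^j+\varepsilon]\,x_j$ subject to
\[
[-1,1]\,x_j\le[-1,-1+\varepsilon],\qquad x_j\le[1,1+\varepsilon],\qquad -x_j\le[1,1+\varepsilon]\qquad(j=1,\dots,n).
\]
This ILP is of type (B). The bounds on $x$ make every dual feasible, so DG is strongly zero. Every feasible point has $1-\varepsilon\le|x_j|\le1+\varepsilon$. For $\sigma\in\{\pm1\}^n$, the choice $-\sigma_j\in[-1,1]$ gives a nonempty feasible set close to $\sigma$. The optimal values therefore form $2^n$ separate groups near the distinct numbers $\sum_j\sigma_j2^j$. Dualizing gives an ILP of type (A) with $2^m$ such groups.
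\end{example}

\subsection{Closed intervals}

Scenarios on the boundary of $\bb\times\cc$ can create holes of their own.

\begin{example}\label{ex:boundary}
The type (C) program
\[
\min\ [-2,-1]\,x\st[-1,1]\,x\le[-1,0],\quad x\le[1,2],\quad x\ge0
\]
has a feasible dual in every scenario, yet $V=[-4,-1]\cup\{0\}$. The value $0$ arises only when the first right-hand side equals its endpoint $0$.
\end{example}

This behaviour requires a special position of the endpoints.

\begin{definition}
An ILP is \emph{tame} if every tuple $(A,b,c,x,y)$ formed by a scenario and an optimal pair for it is a limit of such tuples with inner scenarios.
\end{definition}

\begin{proposition}\label{prop:tame}
Take any ILP, possibly with degenerate $\bb$ and $\cc$, and widen every interval of $\bb$ and $\cc$ by $\rho$ on both sides. The result is tame for all but finitely many $\rho>0$. For fixed $\A$, the endpoints of the pairs $\bb,\cc$ that give an ILP which is not tame form a set of measure zero.
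\end{proposition}

\begin{proof}
Let $W$ be the set of tuples $(A,b,c,x,y)$ with $A\in\A$, arbitrary $b$ and $c$, and an optimal pair $(x,y)$. On $W$ define
\[
\varphi=\max_{i,j}\ \max\{b_i-\overline b_i,\ \underline b_i-b_i,\ c_j-\overline c_j,\ \underline c_j-c_j\}.
\]
The tuples of the widened ILP are those with $\varphi\le\rho$, and the inner ones are those with $\varphi<\rho$. So if this ILP is not tame, then $\rho$ is a local minimum value of $\varphi$ on $W$.

Each local minimum value is the minimum of $\varphi$ over the intersection of $W$ with a ball of rational centre and radius. Hence these values form a countable set. By the Tarski--Seidenberg theorem~\cite{BCR} this set is semialgebraic, so it is finite.

The set of exceptional endpoints is semialgebraic as well. Among boxes with nonempty interior, it meets each line in the direction of widening in finitely many points. Fubini's theorem gives the second claim.
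\end{proof}

For a tame ILP we have
\begin{equation}\label{eq:closure}
\Vin\subseteq V\subseteq\operatorname{cl}\Vin,\qquad \Oin\subseteq O\subseteq\operatorname{cl}\Oin .
\end{equation}
The inner sets have finitely many components. So every component of $V$ contains a component of $\Vin$, and every component of $O$ contains a component of $\Oin$.

\begin{corollary}\label{cor:C}
For a tame ILP of type (C), the following hold.
\begin{itemize}
\item[(i)] If DG is strongly zero, then $V$ is an interval and $O$ is connected.
\item[(ii)] If $V$ has a hole, then there is a gap matrix and $V$ contains every real number outside this hole.
\item[(iii)] If $O$ is disconnected, then there is a gap matrix and every component of $O$ is unbounded.
\end{itemize}
\end{corollary}

\begin{proof}
If $X$ or $Y$ is empty, then so are $V$ and $O$, by \eqref{eq:closure}. Otherwise $X$ and $Y$ are connected by Lemma~\ref{lem:select}(iii). Apply Theorem~\ref{thm:shape} with $V_0=\Vin$ and $O_0=\Oin$, and then use \eqref{eq:closure}.
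\end{proof}

\begin{corollary}\label{cor:AB}
For a tame ILP of type (A), the set $V$ has at most $2^m+1$ components. If DG is strongly zero, then $V$ and $O$ have at most $2^m$ components. For type (B) the same holds with $n$ in place of $m$.
\end{corollary}

\begin{proof}
Again we may assume that $X$ and $Y$ are nonempty. Lemma~\ref{lem:select}(iii) gives $\kappa=1$, $\lambda\le2^m$ for type (A), and $\kappa\le2^n$, $\lambda=1$ for type (B). Apply Corollary~\ref{cor:count} and \eqref{eq:closure}.
\end{proof}

The groups of values in Examples~\ref{ex:hole} and~\ref{ex:many} stay separated under a small widening of $\bb$ and $\cc$. By Proposition~\ref{prop:tame}, the bounds marked as attained in Table~\ref{tab:results} are therefore attained by tame programs.

\section{Conclusions}

Apart from exceptional positions of the endpoints of $\bb$ and $\cc$, a hole in the optimal value set requires either a disconnected primal or dual feasible set, or a duality gap. Each pair of primal and dual feasible components contributes an interval of optimal values or the complement of an interval. For type (C) there is only one such pair. In that case strongly zero duality gap yields an intermediate value theorem for finite optimal values, with no continuity assumption.

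Some questions remain open.
\begin{itemize}
\item Are the bounds $2^m+1$ and $2^n+1$ attained for types (A) and (B)?
\item How hard is it to decide whether a type (C) program is tame, and to locate its hole?
\item Given two inner scenarios of a type (C) program and a number between their finite optimal values, can one find in polynomial time either a scenario attaining that number or a gap matrix?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Beeck} H.~Beeck. Linear programming with inexact data. Technical report TUM-ISU-7830, Technical University of Munich, 1978.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Browder} F.~E.~Browder. On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasil. Math.}, 4:183--191, 1960.

\bibitem{GH} E.~Garajov\'a and M.~Hlad\'ik. On the optimal solution set in interval linear programming. \emph{Comput. Optim. Appl.}, 72(1):269--292, 2019.

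\bibitem{Gerlach} W.~Gerlach. Zur L\"osung linearer Ungleichungssysteme bei St\"orung der rechten Seite und der Koeffizientenmatrix. \emph{Math. Operationsforsch. Stat., Ser. Optimization}, 12:41--43, 1981.

\bibitem{Hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{Jansson} C.~Jansson. Calculation of exact bounds for the solution set of linear interval systems. \emph{Linear Algebra Appl.}, 251:321--340, 1997.

\bibitem{MHC} A.~Mostafaee, M.~Hlad\'ik, and M.~\v{C}ern\'y. Inverse linear programming with interval coefficients. \emph{J. Comput. Appl. Math.}, 292:591--608, 2016.

\bibitem{NHM} J.~Novotn\'a, M.~Hlad\'ik, and T.~Masa\v{r}\'ik. Duality gap in interval linear programming. \emph{J. Optim. Theory Appl.}, 184(2):565--580, 2020. arXiv:1802.05795.

\bibitem{OP} W.~Oettli and W.~Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. \emph{Numer. Math.}, 6:405--409, 1964.

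\bibitem{Solan} E.~Solan and O.~N.~Solan. Browder's theorem through Brouwer's fixed point theorem. \emph{Amer. Math. Monthly}, 130(4):370--374, 2023.

\end{thebibliography}

\end{document}
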